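# RankAD Squares the Error of the K-NN Score It Imitates

Claude

*Autonomous unpublished manuscript*

## Abstract

The RankAD anomaly detector of Qian, Root and Saligrama trains a ranking SVM to imitate average $K$-NN distances. We ask how much of the error of those distances it inherits. Hold $K$ fixed and let the sample grow. The $K$-NN score then estimates $p$-values with error of order $K^{-1/2}$. We prove that the error of RankAD without quantization lies between $c/K$ and $C\log K/K$. With any fixed number of quantization levels, even two, it is at most $C\log^2K/K$. Convergence of the hinge risk cannot explain this gain, since the unquantized risk has a minimizer that is a staircase with tiers of width of order $K^{-1/2}$. We show that the dual variables force the SVM to order points almost correctly inside each tier.

## 1 Introduction

A nonparametric anomaly detector learns from nominal data which test points lie in regions of low density. Scores based on $K$-NN distances do this consistently when $K$ grows suitably with the sample size (Zhao and Saligrama, 2009; Qian and Saligrama, 2012). Gu et al. (2019) give finite-sample bounds for such distances.

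These scores are slow to evaluate. Qian, Root and Saligrama (2015) therefore proposed RankAD, which fits a Gaussian-kernel ranking SVM to them. Their experiments use $K=20$ and three quantization levels. On all eight real data sets the imitation matches or exceeds the AUC of the score it imitates, which they attribute to smoothing. Neither their analysis nor its sequel (Root et al., 2016) quantifies such a gain.

The theory of ranking gives reason to doubt it. Minimizers of the pairwise hinge risk can be integer-valued and full of ties (Uematsu and Lee, 2017). The loss is inconsistent for AUC (Gao and Zhou, 2015) and admits no meaningful $H$-consistency bound (Mao et al., 2024). In network analysis the same objective is called agony (Gupte et al., 2011), and it has a resolution limit (Letizia et al., 2018). Lei and Shi (2023) do obtain learning rates with the hinge loss, but for functions of pairs, whereas RankAD needs a score for each point.

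The negative results concern minimizers, or arbitrary minimizing sequences, of the risk. We study the particular function that the SVM returns. Its error turns out to be, up to logarithms, the *square* of the noise level of its labels, although other minimizing sequences have error of the order of the noise itself. To our knowledge, this separation is new for the ranking SVM.

Sections 2–4 describe the problem, the scores and the algorithm. Section 5 states the results, and the appendix proves them.

## 2 Problem Setting & Motivation

Let $x_1,\dots,x_n$ and a test point $X$ be independent draws from a law $P$ on $\mathbb R^d$. Assume that $P$ has a density $f$ supported in a ball $B$ centered at the origin. Write $T=\log f$, and let $F$ be the distribution function of $T(X)$. The $p$-value is $p(x)=F(T(x))$, and $\{p\ge\alpha\}$ is the minimum volume set of mass $1-\alpha$.

We measure an estimate $R$ of $p$ by
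$$\operatorname{err}(R)=\mathbb E|R(X)-p(X)|=\int_0^1\mathbb E\,P\big(\{R\ge\alpha\}\,\triangle\,\{p\ge\alpha\}\big)\,d\alpha .$$
This is the probability of disagreeing with the optimal detector, averaged over false alarm levels.

**Regularity conditions.** We assume (A1) throughout. Only the lower bound uses (A2).

**(A1)** $T(X)$ has a bounded density $\rho$ on an interval $[t_{\min},t_{\max}]$ of finite length $L_0$. There is a finite set $S$, containing both endpoints, off which $\rho$ is positive and $C^2$, with
$$|\rho'|\le C\rho/\delta,\qquad|\rho''|\le C\rho/\delta^2,\qquad\delta(t)=\operatorname{dist}(t,S).$$

**(A2)** The limit $\rho_*=\rho(t_{\min}+)$ exists and is positive.

For example, a Gaussian in dimension $d\ge2$, conditioned to lie inside one of its level ellipsoids, has $\rho(t)\propto e^t(t_{\max}-t)^{d/2-1}$ and satisfies both.

## 3 Score Functions Based on K-NN Distances

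Let $G(x)$ be the mean distance from $x$ to its $K$ nearest sample points, excluding $x$ itself. The $K$-NN score is
$$R_n(x)=\frac1n\sum_{i=1}^n\mathbf 1\{G(x_i)\ge G(x)\}.$$

For fixed $K$, the statistic $-\log(nG(x)^d)$ converges in law, up to an additive constant, to $T(x)+\xi$ (Lemma 6). The law of the noise $\xi$ depends only on $K$ and $d$. For large $K$ it is approximately $N(0,\sigma^2/2)$, where
$$\sigma^2=\frac{4(d+1)}{(d+2)K}.$$

## 4 Anomaly Detection Algorithm

Let $H$ be the RKHS of the kernel $\exp(-\|x-x'\|^2/b^2)$, for any fixed $b>0$. Write $\Delta g(x,x')=g(x)-g(x')$.

**Algorithm 1: RankAD** (Qian, Root and Saligrama, 2015)

1. **Labels.** With $m\ge2$ quantization levels, put $\ell_i=\lceil mR_n(x_i)\rceil$. Without quantization, written $m=\infty$, put $\ell_i=R_n(x_i)$.
2. **Training.** Compute
$$\hat g=\arg\min_{g\in H}\ \lambda_n\|g\|_H^2+\frac1{n^2}\sum_{\ell_i>\ell_j}\big(1-\Delta g(x_i,x_j)\big)_+ .$$
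3. **Testing.** Put $\hat R_n(x)=\frac1n\sum_i\mathbf 1\{\hat g(x_i)\le\hat g(x)\}$, and flag $x$ when $\hat R_n(x)\le\alpha$.

**Remark 1.** We assume only that $\lambda_n\to0$ and that $\lambda_n\ge n^{-A}$ eventually, for some $A$. This covers every fixed SVM cost parameter, for which $\lambda_n=1/(2C_{\rm svm}n^2)$.

**Remark 2.** All scores are oriented so that large values mean nominal.

## 5 Analysis

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d$, $\rho$ and $m$.

### 5.1 Asymptotic Error

**Theorem 1.** As $K\to\infty$,
$$\lim_{n\to\infty}\operatorname{err}(R_n)=(1+o(1))\,\frac{\sigma}{\sqrt\pi}\int\rho^2 .$$

**Theorem 2.** For all sufficiently large $K$,
$$\limsup_{n\to\infty}\operatorname{err}(\hat R_n)\le\begin{cases}C\log K/K,&m=\infty,\\ C\log^2K/K,&2\le m<\infty.\end{cases}$$

**Theorem 3.** Let $m=\infty$ and assume (A2). For all sufficiently large $K$,
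$$\liminf_{n\to\infty}\operatorname{err}(\hat R_n)\ge c/K .$$

Neither the constants nor the required size of $K$ depends on $b$ or $(\lambda_n)$.

### 5.2 Risk Minimizers and Dual Variables

Put $Y=T(X)+\xi$, with $\xi$ independent of $X$. For finite $m$, let $\theta_j$ be the $j/m$ quantile of $Y$, for $1\le j<m$, and put $\ell(y)=1+\#\{j:\theta_j<y\}$. For $m=\infty$ put $\ell(y)=y$. With $\xi'$ an independent copy of $\xi$, the limiting preference probability is
$$q(s,t)=\Pr\big(\ell(s+\xi)>\ell(t+\xi')\big).$$

We write $\iint$ for integration against $dP(x)\,dP(x')$, with $q$ evaluated at $(T(x),T(x'))$. The limiting risk is
$$\mathcal R(g)=\iint q\,(1-\Delta g)_+ ,$$
and $\mathcal R^*$ is its infimum over bounded measurable $g$. The $p$-value estimate induced by $g$ is $p_g(x)=P\{g\le g(x)\}$.

**Theorem 4.** Let $m=\infty$ and let $K$ be sufficiently large. There are $g_j\in H$ with $\mathcal R(g_j)\to\mathcal R^*$ and $\operatorname{err}(p_{g_j})\ge cK^{-1/2}$.

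So Theorem 2 does not follow from convergence of the risk. We use instead the set of pairs that violate the margin,
$$a(x,x')=\mathbf 1\{\Delta\hat g(x,x')<1\}.$$

**Proposition 5.** Fix $K$ and $m$, and let $n\to\infty$. Then $\hat g$ is nonconstant with probability tending to one, and $\sup|\hat R_n-p_{\hat g}|=o_P(1)$. For every measurable $h$ with finitely many values,
$$\iint q\,a\,\Delta h=o_P(1),\tag{1}$$
$$\iint q\,|1-\Delta h|\,\big|a-\mathbf 1\{\Delta h<1\}\big|\le\mathcal R(h)-\mathcal R^*+o_P(1).\tag{2}$$

By (2), the margin violations of $\hat g$ must nearly agree with those of *every* nearly optimal $h$. For $m=\infty$, an optimal staircase can be slid along the $T$-axis at very little cost. Agreement with all of its translates determines the order inside a tier. For finite $m$, the tiers are already narrow away from the cutpoints $\theta_j$.

For Theorem 3, we magnify the lowest tiers. If the order there were correct in the limit, (1) would yield a monotone solution of an explicit functional equation. We show that no such solution exists.

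**Remarks.**

(1) The proofs use nearest neighbors only through Lemma 6 and a bounded-differences estimate. They therefore also apply to supervised ranking with i.i.d. labels $Y=T(X)+N(0,\sigma^2/2)$. Here $X$ may have any bounded density on $B$, and $T$ may be any function satisfying (A1) and (A2). For small $\sigma$, the limiting error of the Gaussian ranking SVM lies between $c\sigma^2$ and $C\sigma^2\log(1/\sigma)$.

(2) The theorems describe the error that remains as $n\to\infty$ with $K$ fixed. They are not finite-sample rates.

## 6 Conclusions

Imitating a $K$-NN score with a ranking SVM reduces its limiting error from order $K^{-1/2}$ to at most $K^{-1+o(1)}$. Without quantization, and under (A2), this exponent is exact. One logarithm separates our upper and lower bounds in that case, and we have not proved a lower bound for finite $m$.

# Appendix: Proofs of Theorems

We use three known facts.

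- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- $H$ is dense in $L^1(P)$, and each $g\in H$ extends to an entire function with $|g(z)|\le\|g\|_H\exp(2\|\operatorname{Im}z\|^2/b^2)$ (Steinwart and Christmann, 2008, Chapter 4).
- Remez inequality: a polynomial $\pi$ of degree at most $\nu$ satisfies $\sup_B|\pi|\le(4d|B|/|E|)^\nu\sup_E|\pi|$ for measurable $E\subset B$, where $|E|$ denotes volume (Brudnyi and Ganzburg, 1973).

Integrating $|(\log\rho)'|\le C/\delta$ shows that, for some $\kappa\ge0$,
$$\rho(t)\ge c\,\delta(t)^\kappa,\qquad \rho(s)\asymp\rho(t)\ \text{ when }|s-t|\le0.6\,\delta(t).\tag{3}$$

## Proof of Theorem 1

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and define
$$\xi=-d\log\Big(\frac{d+1}{dK}\sum_{j=1}^K\Big(\frac{\Gamma_j}{K+1}\Big)^{1/d}\Big).$$

**Lemma 6.**

(a) Put $Y_i=c_{K,d}-\log(nG(x_i)^d)$, for a suitable constant $c_{K,d}$. For $P$-almost every $x$, the law of $Y_1$ given $x_1=x$ tends to that of $T(x)+\xi$ as $n\to\infty$. The same holds at a test point.

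(b) As $K\to\infty$, $\xi/\sigma\Rightarrow N(0,1/2)$. Moreover, $\Pr(|\xi|\ge y)\le4e^{-cKy^2}$ for $0\le y\le L_0$.

(c) The distribution function of $\xi$ is continuous and strictly increasing. Both $\Pr(\xi>y)$ and $\Pr(\xi\le y)$ are log-concave in $y$.

*Proof.* (a) The $P$-masses of the balls about $x$ that reach its successive neighbors are uniform order statistics. Multiplied by $n$, the first $K$ converge in law to $(\Gamma_j)_{j\le K}$. At a Lebesgue point, the mass of a small ball is asymptotic to $f(x)$ times its volume.

(b) The ratios $\Gamma_j/\Gamma_{K+1}$ are uniform order statistics independent of $\Gamma_{K+1}$. Hence
$$\xi=-\log\frac{\Gamma_{K+1}}{K+1}-d\log\Big(\frac{d+1}d\,\bar V\Big),$$
where $\bar V$ is an independent mean of $K$ i.i.d. Beta$(d,1)$ variables. By the delta method, the two terms are asymptotically normal with variances $1/K$ and $d/((d+2)K)$. These sum to $\sigma^2/2$. The Chernoff and Hoeffding bounds give the tail estimate.

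(c) The first assertion follows from the last display. The vector $(\log\Gamma_j)_{j\le K}$ has the log-concave density $\exp(\sum z_j-e^{z_K})$ on the ordered cone. The event $\xi>y$ reads $d\log\sum e^{z_j/d}+y<\text{const}$, which defines a convex set in $(z,y)$.

Similarly, $(\Gamma_j^{1/d})_{j\le K}$ has a log-concave density proportional to $e^{-r_K^d}\prod r_j^{d-1}$ on the positive ordered cone. The event $\xi\le y$ reads $\sum r_j\ge\text{const}\cdot e^{-y/d}$, which defines a convex set in $(r,y)$. Apply Prékopa's theorem in both cases. ∎

Let $\mathbb P_n$ be the empirical law of the pairs $(x_i,Y_i)$, and let $\mathbb P$ be the law of $(X,Y)$.

**Lemma 7.** Fix $K$. Then $(\mathbb P_n-\mathbb P)(E\times J)\to0$ in probability, uniformly over half-lines $J$ and over any deterministic family of $e^{o(n)}$ Borel sets $E$.

*Proof.* Fix $J$. The bias is at most
$$\int\big|\Pr(Y_1\in J\mid x_1=x)-\Pr(T(x)+\xi\in J)\big|\,dP(x),$$
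which tends to zero and does not involve $E$.

Removing $x_j$ changes $G(x_i)$ only if the closed ball about $x_i$ through $x_j$ contains at most $K$ sample points other than $x_i$. A cone with apex $x_j$ and angular diameter below $\pi/3$ contains at most $K$ such $x_i$, as one sees by considering the farthest (Stone, 1977). So moving one point changes $O_d(K)$ of the pairs $(x_i,Y_i)$.

McDiarmid's inequality and a union bound now give uniformity in $E$. Since $Y$ has no atoms, a finite grid of endpoints gives uniformity in $J$. ∎

Let $F_Y(y)=\mathbb EF(y-\xi')$ be the distribution function of $Y$. By Lemmas 6(a) and 7,
$$\operatorname{err}(R_n)\to\mathbb E|F_Y(T+\xi)-F(T)|,\qquad T=T(X).$$

Let $\bar\xi$ be $\xi$ clipped to $[-L_0,L_0]$. By Lemma 6(b), $\bar\xi/\sigma$ is uniformly integrable. Since $F$ is Lipschitz and almost everywhere differentiable,
$$F(T+\xi-\xi')-F(T)=\rho(T)(\bar\xi-\bar\xi')+o(\sigma)\quad\text{in }L^1 .$$
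Finally, $\mathbb E\bar\xi'=o(\sigma)$, $\mathbb E|\bar\xi|\sim\sigma/\sqrt\pi$ and $\mathbb E\rho(T)=\int\rho^2$. This proves Theorem 1. ∎

## Proof of Proposition 5

In this section constants may depend on everything except $n$. By Lemma 6(c), $q$ is continuous and positive. It is strictly increasing in $s$ and strictly decreasing in $t$. Let $q_0>0$ be its minimum on $[t_{\min},t_{\max}]^2$.

Let $\mathcal G_n$ consist of the $g\in H$ with $\|g\|_H\le n^A$ and $\sup_Bg-\inf_Bg\ge1$.

**Lemma 8.** Fix a Borel set $E$. Then $(\mathbb P_n-\mathbb P)\{x\in E,\ g(x)\in I,\ y\in J\}\to0$ in probability, uniformly over $g\in\mathcal G_n$ and half-lines $I,J$.

*Proof.* Since $|g|\le n^A$, we may assume that the endpoint $s$ of $I$ satisfies $|s|\le n^A$. Put $\nu=\lceil\log n\rceil$. Apply Cauchy's estimate to $\zeta\mapsto g(\zeta x)$ on the circle $|\zeta|=\sqrt\nu$. On $B$, the Taylor polynomial of degree $\nu$ then approximates $g$ within
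$$n^Ae^{C\nu}\nu^{-\nu/2}\le\varepsilon_n/2,\qquad\varepsilon_n:=(C'/\sqrt\nu)^\nu .$$

The polynomials of degree at most $\nu$ that are bounded by $3n^A$ on $B$ have an $\varepsilon_n/2$-net of size at most $(Cn^A/\varepsilon_n)^{(\nu+1)^d}=e^{o(n)}$. Some $\pi$ in this net satisfies $|g-s-\pi|\le\varepsilon_n$ on $B$. Within $B$, therefore,
$$\{\pi>\varepsilon_n\}\subset\{g>s\}\subset\{g\ge s\}\subset\{\pi\ge-\varepsilon_n\}.$$

The oscillation of $g$ forces $\sup_B|\pi|\ge1/4$. By the Remez inequality, the two outer sets differ by volume at most $4d|B|(4\varepsilon_n)^{1/\nu}=O(\nu^{-1/2})$. As $f$ is bounded, it remains to apply Lemma 7 to their intersections with $E$. ∎

Now consider events on pairs of the form
$$\{x\in E,\ x'\in E',\ \ell(y)>\ell(y'),\ \Delta g(x,x')<s\}.\tag{4}$$
We also allow $\le s$, or no condition on $g$. Every section of such an event is covered by Lemma 7 or 8. Replacing $\mathbb P_n$ by $\mathbb P$ one variable at a time shows that empirical and population probabilities of (4) differ by $o_P(1)$, uniformly in $g\in\mathcal G_n$ and $s$.

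The same holds with the algorithm's labels. For $m=\infty$ they have the same order as the $Y_i$. For finite $m$, Lemma 7 gives $\ell_i=\ell(Y_i)$ for all but $o_P(n)$ indices.

*Optimality conditions.* Write $\sum'$ for $n^{-2}\sum_{\ell_i>\ell_j}$, and $\Delta_{ij}h=h(x_i)-h(x_j)$. There are multipliers $a_{ij}\in[0,1]$, equal to $a(x_i,x_j)$ unless $\Delta_{ij}\hat g=1$, such that
$$\textstyle\sum'a_{ij}\Delta_{ij}h=2\lambda_n\langle\hat g,h\rangle\qquad(h\in H).\tag{5}$$
Comparison with $g=0$ gives $\lambda_n\|\hat g\|^2\le1$, so the right side tends to zero for fixed $h$. By density of $H$ and the law of large numbers,
$$\textstyle\sum'a_{ij}\Delta_{ij}h=o_P(1)\qquad(h\in L^1(P)).\tag{6}$$

If $\hat g$ oscillates by less than 1 on $B$, then all $a_{ij}=1$. But for $h=\mathbf 1\{T>t\}$ with $t$ interior, $\sum'\Delta_{ij}h\to\iint q\,\Delta h>0$. So (6) implies that $\hat g\in\mathcal G_n$ with probability tending to one. Lemma 8 then gives $\sup|\hat R_n-p_{\hat g}|=o_P(1)$.

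The analytic function $\Delta\hat g-1$ equals $-1$ on the diagonal, so its zero set is null. By (4), only $o_P(n^2)$ preference pairs have $\Delta_{ij}\hat g=1$. Now (4) and (6) give (1).

*The dual value.* Put $\mathcal R_L(g)=\iint q\min\{(1-\Delta g)_+,2L+1\}$. This is an integral of probabilities (4) over a bounded range of $s$. Taking $h=\hat g$ in (5) gives $\sum'a_{ij}\ge\sum'(1-\Delta_{ij}\hat g)_+$. Hence
$$\iint qa\ge\mathcal R_L(\hat g)-o_P(1).$$

Clip any $g$ at distance $L$ from a median of $g(X)$, and let $\beta$ be the mass of the clipped points. Considering $\Delta g\le0$ and $\Delta g>0$ separately gives $\mathcal R^*\le\mathcal R_L(g)+2\beta$. Pairing the larger clipped tail with the opposite half of the distribution gives $\mathcal R_L(g)\ge q_0L\beta/4$. Thus
$$\mathcal R^*\le\Big(1+\frac8{q_0L}\Big)\mathcal R_L(g).$$
Since $L$ is arbitrary, $\iint qa\ge\mathcal R^*-o_P(1)$.

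The left side of (2) equals $\mathcal R(h)-\iint qa+\iint qa\,\Delta h$, so (2) follows. ∎

## Proof of Theorem 2

### Optimal staircases

Given $t_{\min}=\tau_0<\dots<\tau_{N+1}=t_{\max}$, the *staircase* with *steps* $\tau_1,\dots,\tau_N$ equals $k$ when $T$ lies in the *tier* $[\tau_k,\tau_{k+1})$. Put $w_k=\tau_{k+1}-\tau_k$, and define
$$W(\alpha,\beta)=\int_{s<\beta}\int_{t\ge\alpha}q(s,t)\,dF(t)\,dF(s),$$
$$M(\alpha,\gamma,\beta)=\int_\gamma^\beta\!\int_\alpha^\gamma q(s,t)\,dF(t)\,dF(s).$$

The integrality in the next lemma parallels Uematsu and Lee (2017) and Gupte et al. (2011). The latter also use the circulation duality that underlies (1) and (2). Formula (7) has the form of a Frenkel–Kontorova energy (Aubry and Le Daeron, 1983).

**Lemma 9.** A staircase $h$ has risk
$$\mathcal R(h)=\sum_{k=0}^NW(\tau_k,\tau_{k+1}).\tag{7}$$
Some staircase $h^*$ attains $\mathcal R^*$, and it satisfies
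$$M(\tau_k,\gamma,\tau_{k+1})\le W(\gamma,\gamma)\qquad(\tau_k<\gamma<\tau_{k+1}),\tag{8}$$
$$M(\tau_{k-1},\tau_k,\tau_{k+1})\ge W(\tau_k,\tau_k)\qquad(1\le k\le N).\tag{9}$$

*Proof.* For integer-valued $g$, we have $(1-\Delta g)_+=\#\{k:g(x)\le k\le g(x')\}$. This gives (7).

The hinge is affine between consecutive integers, so $\mathcal R(g)=\int_0^1\mathcal R(\lfloor g+u\rfloor)\,du$. It therefore suffices to minimize over integer-valued $g$. Rearrange such a $g$ into a nondecreasing function of $T$ with the same law. By monotonicity of $q$, this does not increase the integral of $q$ over any $\{g\le k\}\times\{g\ge k\}$. Closing gaps in the range removes nonnegative terms and leaves a staircase.

Inserting a step $\gamma$ between $\alpha$ and $\beta$ changes (7) by $W(\gamma,\gamma)-M(\alpha,\gamma,\beta)$. If both tiers adjacent to a step $\gamma$ have mass below $q_0/2$, then
$$M<q_0F(\gamma)(1-F(\gamma))\le W(\gamma,\gamma),$$
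and deleting that step lowers the risk. So at most $4/q_0$ steps are needed, and compactness gives a minimizer. Insertion and deletion give (8) and (9). ∎

From now on, steps and tiers are those of $h^*$. Call $(x,x')$ an *inversion* if $T(x)<T(x')$ and $\hat g(x)\ge\hat g(x')$. Then $\int|p_{\hat g}-p|\,dP$ is at most twice the $P\otimes P$ mass of the inversions. By Proposition 5, it suffices to bound the expectation of this mass.

Taking $h=h^*$ in (2) gives
$$\iint a\,\mathbf 1\{\Delta h^*\ge2\}=o_P(1).\tag{10}$$
Thus, apart from mass $o_P(1)$, **every inversion lies in one tier or in two adjacent tiers.**

Put $\omega=C_0\sqrt{\log K/K}$, with $C_0\ge1$ a large constant, and take $K$ large.

### Finite $m$

Let $\delta'(t)$ be the distance from $t$ to $S\cup\{\theta_1,\dots,\theta_{m-1}\}$.

**Claim.** There is a constant $C_2$ such that the following holds when $C_0^2\ge10C_2$. Let $\gamma\in[t_{\min},t_{\max}]$ have $r=\delta'(\gamma)\ge\omega$, and put $y=C_2\log K/(Kr)$. Then $[\gamma-2y,\gamma+2y]$ contains a step.

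Note that $y\le r/10$. Let $\theta_-<\gamma<\theta_+$ be the neighboring cutpoints, at most one of which is infinite. Put
$$u_+(t)=\Pr(t+\xi>\theta_+),\qquad u_-(t)=\Pr(t+\xi\le\theta_-).$$
Then $W(\gamma,\gamma)\le q(\gamma,\gamma)\le u_+(\gamma)+u_-(\gamma)$. By Lemma 6(b), $u_\pm\le2/3$ on $(\theta_-,\theta_+)$, so
$$q(\gamma+y,\gamma-y)\ge\tfrac16\big(u_+(\gamma+y)+u_-(\gamma-y)\big).$$

The function $z\mapsto-\log\Pr(\xi>z)$ is convex. It is at most $\log3$ at $0$ and at least $cKr^2-\log4$ at $r/2$. Its slope beyond $r/2$ is therefore at least $cKr$. The other tail behaves in the same way, and hence
$$u_\pm(\gamma\pm y)\ge K^{cC_2}u_\pm(\gamma).$$

Suppose that the interval contains no step. By (3), $\rho\ge cK^{-\kappa/2}$ on it, and $y\ge1/K$. Restricting $M$ in (8) to $[\gamma+y,\gamma+2y]\times[\gamma-2y,\gamma-y]$ gives $cK^{-\kappa-2+cC_2}\le1$. This is false for large $C_2$ and $K$, which proves the claim.

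Apply the claim to two disjoint intervals above a point $t$. Within distance $C\min\{\omega,\omega^2/\delta'(t)\}$ above $t$, one meets either two steps or $t_{\max}$. Since $\rho$ is bounded, the limiting mass of inversions is at most
$$C\int\min\{\omega,\omega^2/\delta'(t)\}\,dt\le C\omega^2\log(1/\omega)\le C\frac{\log^2K}K .$$

### The case $m=\infty$

Here $q(s,t)=Q(s-t)$, where $Q\ge1/2$ on $[0,\infty)$. By Lemma 6(b),
$$Q(\sigma u)\to\Phi(u),\qquad Q(-y)\le8e^{-cKy^2}\quad(0\le y\le L_0),\tag{11}$$
where $\Phi$ is the standard normal distribution function.

Fix $t_0$ with $r=\delta(t_0)\ge\omega$. Put $\rho_0=\rho(t_0)$ and $J_j=[t_0-jr/10,\,t_0+jr/10]$ for $1\le j\le6$. Note that $\sigma/r\to0$ uniformly in $t_0$. We will prove
$$\limsup_n\ \mathbb E\,(P\otimes P)\{\text{inversions with }T(x)\in J_1\}\le C\rho_0^2\sigma^2.\tag{12}$$

**Step 1: tier widths.** Multiply $\rho$ by a smooth cutoff to obtain $0\le\tilde\rho\le\rho$, supported in $J_6$ and equal to $\rho$ on $J_5$. By (A1) and (3), we can arrange that $|\tilde\rho^{(j)}|\le C\rho_0r^{-j}$ for $j=0,1,2$.

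Define $\tilde W$ like $W$, with $\tilde\rho$ in place of $\rho$. For $\alpha,\beta\in J_4$, the two integrands differ only where $t-s\ge r/10$. By (3) and (11), a large $C_0$ therefore ensures
$$0\le W(\alpha,\beta)-\tilde W(\alpha,\beta)\le Q(-r/10)\le\rho_0^2\sigma^4.\tag{13}$$

Together with (11), this gives $W(\gamma,\gamma)\asymp\rho_0^2\sigma^2$ on $J_4$. If a tier contains $[\gamma-y,\gamma+y]\subset J_4$, then (8) gives $c\rho_0^2y^2\le C\rho_0^2\sigma^2$. So the tiers meeting $J_3$, and their neighbors, lie in $J_4$ and have width $O(\sigma)$. Inequality (9) then gives $w_{k-1}w_k\ge c\sigma^2$. Hence
$$c\sigma\le w_k\le C_1\sigma\quad\text{for every tier meeting }J_3.\tag{14}$$

**Step 2: sliding the staircase.** Let $\varphi:\mathbb R\to[0,1]$ be $10/r$-Lipschitz, equal to 1 on $J_2$ and to 0 off $J_3$. For $|\varepsilon|\le C_1\sigma$, let $h_\varepsilon$ be the staircase with steps $\tau_k+\varepsilon\varphi(\tau_k)$. These remain ordered because $\sigma/r$ is small. We claim that
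$$\mathcal R(h_\varepsilon)-\mathcal R^*\le C\rho_0^2\sigma^3/r.\tag{15}$$

Write
$$\Omega(\alpha,w)=\tilde W(\alpha,\alpha+w)=\int_{z<w}Q(z)\int_0^{w-z}\tilde\rho(\alpha+y+z)\,\tilde\rho(\alpha+y)\,dy\,dz .$$
For $0\le w\le2C_1\sigma$, (11) gives $\int_{-L_0}^wQ\le C\sigma$ and $\int_{-L_0}^w(w-z)Q(z)\,dz\le C\sigma^2$. Differentiating $\Omega$, which requires no derivative of $Q$, yields
$$|\Omega_{\alpha\alpha}|\le C\rho_0^2\sigma^2/r^2,\qquad|\Omega_{\alpha w}|\le C\rho_0^2\sigma/r,\qquad|\Omega_{ww}|\le C\rho_0^2.$$

As $\varepsilon$ varies, the left end of a tier moves at speed at most 1, and its width changes at speed at most $C\sigma/r$. So its $\tilde W$-term has second derivative $O(\rho_0^2\sigma^2/r^2)$ in $\varepsilon$. By (14), only $O(r/\sigma)$ terms of (7) change. With (13), we obtain
$$\mathcal R(h_\varepsilon)+\mathcal R(h_{-\varepsilon})-2\mathcal R^*\le C\,\frac r\sigma\Big(\frac{\rho_0^2\sigma^4}{r^2}+\rho_0^2\sigma^4\Big).$$
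Since $\mathcal R(h_{-\varepsilon})\ge\mathcal R^*$ and $r\le L_0$, this proves (15).

**Step 3: locating the margin.** For each tier $k$ meeting $J_1$, put $D_k=[\tau_k,\tau_{k+2})$. For $T(x)\in D_k$ define
$$e_k(x)=\int_{T(z)\in D_k-w_k}|T(x)-T(z)-w_k|\;\big|a(x,z)-\mathbf 1\{T(x)-T(z)<w_k\}\big|\,dP(z),$$
and put $e_k(x)=0$ otherwise.

Take $s=T(x)\in D_k$ and $t=T(z)\in D_k-w_k$. The interval with endpoints $s-\tau_{k+1}$ and $t-\tau_k$ lies in $[-C_1\sigma,C_1\sigma]$ and has length $|s-t-w_k|$. The steps $\tau_k$ and $\tau_{k+1}$ both move by exactly $\varepsilon$. So for $\varepsilon$ inside that interval:

- if $s-t<w_k$, then $\Delta h_\varepsilon(x,z)\le0$;
- if $s-t>w_k$, then $\Delta h_\varepsilon(x,z)\ge2$.

In both cases $|1-\Delta h_\varepsilon|\ge1$ and $\mathbf 1\{\Delta h_\varepsilon<1\}=\mathbf 1\{s-t<w_k\}$. Also $q(s,t)\ge Q(-C_1\sigma)\ge c$.

Apply (2) and (15) to $h_\varepsilon$, take expectations, and integrate over $|\varepsilon|\le C_1\sigma$. For fixed $K$ the integrands are bounded, so the limit superior may be taken inside. Each $s$ lies in at most two sets $D_k$. Therefore
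$$\limsup_n\ \sum_k\mathbb E\int e_k\,dP\le C\rho_0^2\sigma^4/r.\tag{16}$$

**Step 4: counting inversions.** Let $(x,x')$ be an inversion with $T(x),T(x')\in D_k$. Then $a(x,z)\le a(x',z)$ for every $z$. When $T(x)-w_k<T(z)<T(x')-w_k$, the indicator in $e_k(x)$ is 1 and the indicator in $e_k(x')$ is 0. So $a$ disagrees with at least one of them. Integrating over these $z$ gives
$$e_k(x)+e_k(x')\ge c\rho_0\,(T(x')-T(x))^2.$$

Charge the inversion to whichever point has the larger $e_k$. The other point is within $C\sqrt{e_k/\rho_0}$ of it on the $T$-axis. These inversions thus have mass at most $C\sqrt{\rho_0}\int\sqrt{e_k}\,dP$.

We have $\sum_kP\{T\in D_k\}\le C\rho_0r$. By Cauchy–Schwarz and (16), the limiting expected total is at most
$$C\sqrt{\rho_0}\,(\rho_0r)^{1/2}(\rho_0^2\sigma^4/r)^{1/2}=C\rho_0^2\sigma^2 .$$
Together with (10), this proves (12).

**Step 5: summing.** The set $\{\delta\ge\omega\}$ is covered by $O(\log K)$ windows $J_1$, which contribute $O(\log K/K)$ in total.

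If $\delta(t)<\omega$, then either $t+3\omega\ge t_{\max}$, or (14) at $t_0=t+3\omega$ provides two steps in $(t,t+4\omega)$. So the remaining inversions have limiting mass $O(\omega^2)=O(\log K/K)$. This proves Theorem 2. ∎

## Proof of Theorem 3

Suppose that $\liminf_n\operatorname{err}(\hat R_n)=o(\sigma^2)$ along a sequence $K\to\infty$. We allow $b$ and $(\lambda_n)$ to vary with $K$. Rescale by
$$\mu=\frac P{\rho_*\sigma},\qquad u(x)=\frac{T(x)-t_{\min}}\sigma,\qquad v(x)=\frac{p_{\hat g}(x)}{\rho_*\sigma},$$
and write $u'=u(x')$, $v'=v(x')$. Under $\mu$, the variable $u$ has a bounded density that tends to 1 on $(0,\infty)$.

**Step 1: choosing samples.** By Proposition 5, (10) and Markov's inequality, we can choose for each $K$ a size $n$ and a sample with $\hat g$ nonconstant, so that as $K\to\infty$,
$$\int\Big|v-\frac p{\rho_*\sigma}\Big|\,d\mu\to0,\qquad\int a\,\mathbf 1\{\Delta h^*\ge2\}\,d\mu^{\otimes2}\to0,\tag{17}$$
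$$\int q\,a\,\big(\mathbf 1\{u'\le z\}-\mathbf 1\{u\le z\}\big)\,d\mu^{\otimes2}\to0\quad\text{for each rational }z>0.\tag{18}$$
By (17) and (A2), $v-u\to0$ in $\mu$-measure on each set $\{u\le z\}$.

By (11), $W(\gamma,\gamma)\le C\sigma^2$ for every $\gamma$. Also $\rho\ge\rho_*/2$ in a fixed neighborhood of $t_{\min}$. By (8), no tier contains a subinterval of that neighborhood longer than $C\sigma$. So there is a constant $C_3$ such that, for fixed $z$ and large $K$,
$$u'\le z\ \text{ and }\ u>z+C_3\quad\Longrightarrow\quad\Delta h^*\ge2.\tag{19}$$

**Step 2: the limiting equation.** Since $\hat g$ is analytic and nonconstant, $\hat g(X)$ has no atoms. Thus $\hat g$ is almost surely a nondecreasing function of $v$. It follows that $a=\mathbf 1\{v<\Theta_K(v')\}$ almost everywhere, for some nondecreasing $\Theta_K$ with $\Theta_K(z)\ge z$.

By Helly's theorem, along a subsequence $\Theta_K$ converges at continuity points to a nondecreasing, right-continuous $\Theta:[0,\infty)\to[0,\infty]$. The indicators converge locally uniformly off the axes and the completed graph of $\Theta$, which are null sets. Hence $a-\mathbf 1\{u<\Theta(u')\}\to0$ in measure on each set $\{u,u'\le z\}$. By (17) and (19),
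$$z\le\Theta(z)\le z+C_3 .$$

In (18), large $u$ contributes negligibly by (17) and (19). Large $u'$ contributes negligibly by (11). Passing to the limit gives
$$\int_0^z\!\int_0^{\Theta(u')}\Phi(u-u')\,du\,du'=\int_0^z\!\int_{\Theta^-(u)}^\infty\Phi(u-u')\,du'\,du,$$
where $\Theta^-(u)=\inf\{u'\ge0:\Theta(u')>u\}$. By continuity this holds for all $z\ge0$.

Put $\Psi(z)=\int_{-\infty}^z\Phi$. Both $\Theta$ and $\Theta^-$ are right-continuous, so taking right derivatives gives
$$\Psi(\Theta(z)-z)=\Psi(z-\Theta^-(z))+\Psi(-z)\qquad(z\ge0).\tag{20}$$

**Step 3: no monotone solution exists.** At $z=0$, (20) reads $\Psi(\Theta(0))=2\Psi(0)$, so $\Theta(0)>0$.

If $\Theta$ took a constant value $z$ on an interval, then $\Theta^-$ would jump up at $z$. By (20), $\Theta$ would then jump down at $z$, which is impossible. So $\Theta$ is strictly increasing and $\Theta^-(\Theta(z))=z$.

For $0\le s<\Theta(0)$, put $z_0=0$, $z_1=s$ and $z_{k+1}=\Theta(z_k)$ for $k\ge1$. Since $\Theta^-(s)=0$, (20) becomes
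$$\Psi(z_{k+1}-z_k)=\Psi(z_k-z_{k-1})+\Psi(-z_k)\qquad(k\ge1).$$
This recursion makes each $z_k$ a smooth function of $s$. Monotonicity of $\Theta$ makes its derivative $\dot z_k$ at $s=0$ nonnegative. We show that these derivatives must change sign, as in converse KAM theory (MacKay and Percival, 1985).

At $s=0$, put $\pi_k=\Phi(z_{k+1}-z_k)(\dot z_{k+1}-\dot z_k)$. Then
$$\pi_0=\tfrac12,\qquad\pi_k=\pi_{k-1}-\Phi(-z_k)\,\dot z_k .$$
So $\pi_1=0$, $\dot z_2=1$ and $\pi_2=-\Phi(-\Theta(0))<0$. Since all $\dot z_k\ge0$, we have $\pi_k\le\pi_2$ for $k\ge2$. As $0<\Phi\le1$, this gives $\dot z_{k+1}-\dot z_k\le\pi_2$ for $k\ge2$. Hence $\dot z_k\to-\infty$, a contradiction. ∎

## Proof of Theorem 4

For $0<\varepsilon<1/L_0$, the function $g=h^*-\varepsilon T$ keeps the tiers in order and reverses the order inside each. Therefore
$$\operatorname{err}(p_g)=\frac12\sum_k\big(F(\tau_{k+1})-F(\tau_k)\big)^2\ge c\sigma,$$
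by (14) applied in one fixed window.

The risk $\mathcal R$ is 2-Lipschitz on $L^1(P)$, so $\mathcal R(g)\to\mathcal R^*$ as $\varepsilon\to0$. Since $g(X)$ has no atoms, convergence $\tilde g\to g$ in $L^1(P)$ implies $p_{\tilde g}\to p_g$ in $L^1(P)$. Approximate $g$ by elements of $H$ and let $\varepsilon\to0$. ∎
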